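\documentclass[a4paper,10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\curl}{curl}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\tz}{\tilde z}

\title[A posteriori estimates for nonlinear eddy current control]{A posteriori error estimates with verifiable hypotheses for the optimal control of nonlinear time-periodic eddy current problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

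\begin{document}

\begin{abstract}
Wolfmayr's functional error majorant for the optimal control of linear time-periodic eddy currents is extended to nonlinear magnetic materials, for which the control problem is nonconvex. The domain is conducting and the control is distributed and unconstrained. The material law has a symmetric, uniformly positive, bounded and Lipschitz continuous derivative. Let $\theta$ be a weighted maximum norm of the curl of the approximate adjoint state. If $\theta<1$, we bound the distance to every solution of the optimality system, and hence to every global optimum, from above and below with explicit constants. This threshold is sharp. For linear materials $\theta=0$, and Wolfmayr's constant is improved by a factor of order $\alpha^{-1/2}$ as the cost parameter $\alpha$ tends to zero. For any finite $\theta$ and laws with a Lipschitz second derivative, we give a test which uses finitely many Maxwell eigenpairs of the domain. If passed, it yields a nearby solution of the optimality system and a guaranteed error bound. Near a solution whose adjoint state has bounded curl, the test can be passed for all accurate approximations with uniformly bounded adjoint curl exactly when that solution is nondegenerate.
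\end{abstract}
\maketitle

\section{Introduction}

This paper is concerned with guaranteed error bounds for the distributed optimal control of time-periodic eddy currents. Wolfmayr \cite[Theorem 2]{W} bounded the error of state and adjoint state in a space-time norm with half a time derivative by four computable residuals. That theorem requires a reluctivity which does not depend on the magnetic flux density, so it excludes saturating materials such as iron. Its constant grows like $\alpha^{-1}$ for small cost parameters $\alpha$, and lower bounds are left open. We address these three points, with emphasis on the first.

Estimates of functional type are presented in the book \cite{Repin}. They were derived for linear time-periodic parabolic control problems in \cite{LRW}, for the corresponding cost functionals in \cite{W2}, and for linear magnetostatic control in \cite{PY}. The role of $\alpha$ in linear-quadratic problems is studied in \cite{GKVW}. Semilinear control problems are treated in \cite{AFOQ}, and recent error identities for nonlinear evolution equations without control can be found in \cite{AKK}.

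The nonlinear multiharmonic forward problem is analyzed in \cite{BLS}. Optimality conditions for quasilinear Maxwell problems are given in \cite{Y,NT}. We are not aware of guaranteed a posteriori bounds for such control problems. There are two obstacles. First, the optimality system can have several solutions, so a small residual need not mean a small error. Second, a superposition operator is Fr\'echet differentiable in $L^2$ only if it is affine. The usual inverse function arguments \cite{BRR,Ver} therefore do not apply in the energy space.

Under the assumptions of section \ref{s:model}, we obtain the following results. They involve a number $\theta$, defined in \eqref{theta}, which is computed from the approximate adjoint state.
\begin{itemize}
\item For $\theta<1$, Theorem \ref{t:global} bounds the distance to \emph{every} solution of the optimality system from both sides. The constants depend only on $\theta$ and on the strength $\delta$ of the nonlinearity. No closeness, regularity or second order condition is assumed. Linear materials have $\theta=\delta=0$, and we recover \cite[Theorem 2]{W} with a better constant (Corollary \ref{c:lin}).
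\item The threshold $1$ and the growth $(1-\theta)^{-1}$ of the constant are optimal in this class of laws (Proposition \ref{p:sharp}).
\item Under a weaker pointwise condition, Theorem \ref{t:cost} bounds the state and control errors with respect to global optima, with a constant independent of $\delta$.
\item For any finite $\theta$ and a smoother law, Theorem \ref{t:local} gives a test which certifies a nearby solution of the optimality system. Theorem \ref{t:complete} shows that, for adjoint states with bounded curl, the test can be passed whenever the residual controls the error linearly near the solution.
\end{itemize}

Several ingredients are borrowed. Testing with the Hilbert transform in time goes back to \cite{Kap} and is used for periodic problems in \cite{LW,W}. The $\alpha$-weighted norm and the inf-sup constant $1/\sqrt3$ of the linear system are known from preconditioning \cite{KL}. The idea of certifying global optimality by a norm of the adjoint state is taken from Ahmad Ali, Deckelnick and Hinze \cite{ADH}, who treat semilinear elliptic equations. Separating finitely many modes from a coercive remainder is common in computer-assisted proofs \cite{NPW}. Here it is arranged so that Taylor remainders are needed only in $L^1$, which avoids the second obstacle.

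Section \ref{s:model} states the problem and section \ref{s:fourier} introduces the spaces. Section \ref{s:weak} contains the optimality system and nonlinear counterparts of the inf-sup and sup-sup conditions. The global estimates are proved in section \ref{s:global} and the local ones in section \ref{s:local}. Section \ref{s:concl} concludes.

\section{Model problem}\label{s:model}

Let $\Omega\subset\mathbb R^3$ be bounded and Lipschitz, and put $Q=\Omega\times(0,T)$. For $\alpha>0$ and $y_d\in L^2(Q)^3$ we minimize
\[
\cJ(y,u)=\frac12\|y-y_d\|_{L^2(Q)}^2+\frac\alpha2\|u\|_{L^2(Q)}^2
\]
over all pairs $(y,u)$ with
\begin{equation}\label{state}
\sigma\partial_ty+\curl\HH(x,\curl y)=u\ \text{ in }Q,\qquad y\times n=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y(T).
\end{equation}
As in the weak optimality system of \cite{W}, no gauge is built into the spaces.

Let $\sigma$ and $\nu$ be measurable functions of $x$ with $0<\underline\sigma\le\sigma\le\overline\sigma$ and $0<\underline\nu\le\nu\le\overline\nu$. The material law $\HH(x,B)\in\mathbb R^3$ is measurable in $x$, continuously differentiable in $B$, and satisfies $\HH(x,0)=0$. Its Jacobian $\HH'=\partial_B\HH$ is symmetric, and
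\begin{align}
\nu(x)|b|^2&\le b\cdot\HH'(x,B)b\le(1+2\delta)\nu(x)|b|^2,\label{H1}\\
|\HH'(x,B+b)-\HH'(x,B)|&\le\nu(x)L(x)|b|\label{H2}
\end{align}
for almost all $x$ and all $B,b\in\mathbb R^3$. Here $\delta\ge0$ is a number, $L:\Omega\to[0,\infty)$ is measurable, and matrices and multilinear maps carry the operator norm. One may take $L=0$ wherever the material is linear. The setting of \cite{W} is $\HH(x,B)=\nu(x)B$, with $\delta=0$ and $L=0$. We omit the argument $x$ from now on.

The optimality system consists of \eqref{state}, the relation $u=-\alpha^{-1}p$, and
\begin{equation}\label{adjoint}
-\sigma\partial_tp+\curl\big(\HH'(\curl y)\curl p\big)=y-y_d
\end{equation}
with the same boundary and periodicity conditions. We use the scaling
\[
\gamma=\alpha^{-1/2},\qquad q=\gamma p,\qquad z=(y,q).
\]

\section{Fourier space setting}\label{s:fourier}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(Q)$, with any number of components, and $\|\cdot\|_\infty$ for the essential supremum. A real field is expanded as $v=\sum_{k\in\mathbb Z}\hat v_ke^{ik\omega t}$ with $\omega=2\pi/T$. Define
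\[
(v,w)_c=(\nu\curl v,\curl w),\qquad (v,w)_t=T\sum_k|k|\omega(\sigma\hat v_k,\hat w_k)_\Omega,\qquad (v,w)_0=\gamma(v,w),
\]
and, with the associated seminorms,
\[
\en{v}^2=\|v\|_c^2+\|v\|_t^2+\|v\|_0^2 .
\]
The Hilbert space $V=\{v\in L^2(0,T;H_0(\curl,\Omega)):\en v<\infty\}$ is the space $H^{\curl,1/2}_{0,per}(Q)$ of \cite{W}. We use the same notation on $X=V\times V$, and denote dual norms by $\|\cdot\|_*$. Finite Fourier sums with coefficients in $C_c^\infty(\Omega)$ are dense in these spaces. Fluxes are taken from $W=L^2(0,T;H(\curl,\Omega))$.

Let $v^\perp$ have the coefficients $i\operatorname{sgn}(k)\hat v_k$. The map $v\mapsto v^\perp$ is skew-symmetric and nonexpansive for each of the three products. The form $d(v,w)=(v^\perp,w)_t$ is antisymmetric and extends $(\sigma\partial_tv,w)$.

Put $m_k=\gamma+|k|\omega\sigma$. Let $Y$ be the space of real formal Fourier series $f$ with
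\[
\|f\|_-^2=T\sum_k\|m_k^{-1/2}\hat f_k\|_\Omega^2<\infty .
\]
It contains $\sigma\partial_tv$ for $v\in V$. It also contains $L^2(Q)^3$, where $\|f\|_-^2\le\gamma^{-1}\|f\|^2$. Parseval's formula extends $(f,v)$ to $Y\times V$.

\begin{lemma}\label{l:dual}
Let $\mathcal G(v)=(f,v)+(g,\curl v)$ for $v\in X$, where $f\in Y^2$ and $g\in L^2(Q)^6$. Then
\[
\|\mathcal G\|_*=\inf_{\chi\in W^2}\cM(f,g;\chi),\qquad \cM(f,g;\chi)^2:=\|f+\curl\chi\|_-^2+\|\nu^{-1/2}(g-\chi)\|^2 .
\]
\end{lemma}
\begin{proof}
Integration by parts gives $\mathcal G(v)=(f+\curl\chi,v)+(g-\chi,\curl v)\le\cM(f,g;\chi)\en v$. Conversely, let $r\in X$ be the Riesz representative of $\mathcal G$ and $\chi=g-\nu\curl r$. Testing with a single mode shows $\curl\hat\chi_k=m_k\hat r_k-\hat f_k\in L^2(\Omega)$. Thus the partial Fourier sums $\chi_N$ of $\chi$ belong to $W^2$. The modes $|k|\le N$ contribute at most $\en r^2$ to $\cM(f,g;\chi_N)^2$. The others contribute the tails of $f$ and $g$, which tend to zero.
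\end{proof}

By the Maxwell compactness theorem \cite{Weber}, the divergence-free fields in $H_0(\curl,\Omega)$ embed compactly into $L^2(\Omega)^3$. Hence the $L^2$-orthogonal complement of $\mathcal K=\{\phi\in H_0(\curl,\Omega):\curl\phi=0\}$ has an orthonormal basis of real eigenfunctions $\phi_i\in H_0(\curl,\Omega)$ of $\curl\curl$, with eigenvalues $0<\mu_i\to\infty$. They depend on $\Omega$ alone.

For $N\in\mathbb N_0$, let $\sP_Nv$ arise from $v\in V$ by removing the $\mathcal K$-component of $\hat v_k$ for $|k|\le N$. For $\Lambda>0$ we split
\[
\sP_Nv=v'+v''+\Pi v
\]
orthogonally in $L^2(Q)$. Here $v'$ contains the modes $|k|>N$, while $v''$ and $\Pi v$ contain the terms $\phi_ie^{ik\omega t}$, $|k|\le N$, with $\mu_i>\Lambda$ and $\mu_i\le\Lambda$, respectively. The projection $\Pi$ has finite rank. From the definitions and $d(v,v')=d(v',v')=0$,
\begin{gather}
\curl\sP_Nv=\curl v,\qquad \en{\sP_Nv}\le(\overline\sigma/\underline\sigma)^{1/2}\en v,\qquad d(v,\sP_Nv)=d(v,v''+\Pi v),\label{P1}\\
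(N+1)\omega\underline\sigma\,\|v'\|^2\le\|v\|_t^2,\qquad \underline\nu\Lambda\,\|v''\|^2\le\|v\|_c^2.\label{P2}
\end{gather}

\section{Weak space-time variational formulations}\label{s:weak}

For $y,w,v\in V$ define
\begin{align*}
\langle\cA(y),v\rangle&=d(y,v)+(\HH(\curl y),\curl v),\\
\langle\cA'(y)w,v\rangle&=d(w,v)+(\HH'(\curl y)\curl w,\curl v).
\end{align*}
A pair $(y,u)\in V\times L^2(Q)^3$ is \emph{admissible} if $\cA(y)=u$. With
\[
\mathsf Dz=(\sigma\partial_ty+\gamma q,\,-\sigma\partial_tq-\gamma y),\qquad A(B,P)=(\HH(B),\,\HH'(B)P),
\]
the optimality system reads $\cF(z)=0$, where $\cF=(\cF_1,\cF_2):X\to X^*$ is given by
\begin{equation}\label{F}
\langle\cF(z),v\rangle=\big(\mathsf Dz+(0,\gamma y_d),v\big)+\big(A(\curl z),\curl v\big).
\end{equation}
The map $\cF$ is continuous, since $A$ is a Carath\'eodory function of linear growth.

\begin{lemma}\label{l:res}
The operators $\cA+\gamma$ and $\cA'(y)+\gamma$ are bijections from $V$ to $V^*$ with Lipschitz continuous inverses.
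\end{lemma}
\begin{proof}
The map $Se=(2+2\delta)e+e^\perp$ is an isomorphism of $V$, because $\perp$ is skew-symmetric. For $e=y-\tilde y$, assumption \eqref{H1} gives
\[
\langle\cA(y)-\cA(\tilde y)+\gamma e,Se\rangle\ge\|e\|_t^2+(2+2\delta)(\|e\|_0^2+\|e\|_c^2)-(1+2\delta)\|e\|_c^2\ge\en e^2 .
\]
So $S^*(\cA+\gamma)$ is strongly monotone and Lipschitz continuous, and hence has a Lipschitz inverse. The same argument applies to $\cA'(y)+\gamma$.
\end{proof}

\begin{lemma}\label{l:comp}
Let $V_1\subset V_2\subset\cdots$ be subspaces of $V$ with dense union, each invariant under all $\sP_N$, and let $\eta\in V$. Suppose that $y^m\in\eta+V_m$ converges weakly to $y$ in $V$, that $u^m$ is bounded in $L^2(Q)$, and that $\langle\cA(y^m),v\rangle=(u^m,v)$ for all $v\in V_m$. Then $\curl y^m\to\curl y$ in $L^2(Q)$.
\end{lemma}
\begin{proof}
Choose $\tilde y^m\in\eta+V_m$ with $\tilde y^m\to y$ in $V$. Then $w=y^m-\tilde y^m\in V_m$ tends to zero weakly. By \eqref{H1} and \eqref{P1},
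\[
\|w\|_c^2\le(u^m,w')+(u^m,w''+\Pi w)-d(w,w''+\Pi w)-\langle\cA(\tilde y^m),\sP_Nw\rangle .
\]
Fix $N$. The sum $w''+\Pi w$ does not depend on $\Lambda$. Since $\Pi w\to0$ for each $\Lambda$, \eqref{P2} shows that this sum tends to zero in $L^2(Q)$. It has only modes $|k|\le N$, so it also tends to zero in $\|\cdot\|_t$. Moreover, $\cA(\tilde y^m)$ converges strongly in $V^*$. Hence the last three terms tend to zero. By \eqref{P2}, $\limsup_m\|w\|_c^2\le c(N+1)^{-1/2}$ with $c$ independent of $N$. Let $N\to\infty$.
\end{proof}

\begin{lemma}\label{l:opt}
The control problem has a global minimizer. For every local minimizer $(y,u)$, the pair $z=(y,-\gamma^{-1}u)$ belongs to $X$ and satisfies $\cF(z)=0$.
\end{lemma}
\begin{proof}
The pair $(0,0)$ is admissible. A minimizing sequence $(y^m,u^m)$ is bounded in $L^2(Q)$, so $y^m=(\cA+\gamma)^{-1}(u^m+\gamma y^m)$ is bounded in $V$. By Lemma \ref{l:comp} with $V_m=V$, a weak limit point is admissible. It is optimal by lower semicontinuity.

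Let $(y,u)$ be a local minimizer and $s\in L^2(Q)^3$. The pairs
\[
y_\epsilon=(\cA+\gamma)^{-1}(u+\gamma y+\epsilon s),\qquad u_\epsilon=u+\epsilon s-\gamma(y_\epsilon-y)
\]
are admissible. The quotients $(y_\epsilon-y)/\epsilon$ are bounded in $V$. They solve linear equations with the coefficients $\int_0^1\HH'(\curl(y+r(y_\epsilon-y)))\,dr$, which are bounded and converge in measure to $\HH'(\curl y)$. Therefore the quotients converge weakly to $w=(\cA'(y)+\gamma)^{-1}s$. Optimality gives
\[
(y-y_d,w)+\alpha(u,s-\gamma w)=0 .
\]
By Lemma \ref{l:res} and transposition, there is $p\in V$ with $\langle(\cA'(y)+\gamma)v,p\rangle=(y-y_d-\alpha\gamma u,v)$ for all $v\in V$. Taking $v=w$ yields $(s,p+\alpha u)=0$. Thus $p=-\alpha u$, and $\langle\cA'(y)v,p\rangle=(y-y_d,v)$ for all $v$. This is the weak form of \eqref{adjoint}.
\end{proof}

From now on $\eta,\zeta\in V$ are arbitrary approximations of $y$ and $p$. We put $\xi=\gamma\zeta$, $\tz=(\eta,\xi)$ and $\tilde u=-\alpha^{-1}\zeta$, and assume that
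\begin{equation}\label{theta}
\theta=\frac12\|L\curl\xi\|_\infty=\frac{\sqrt\alpha}{2}\|L\curl\tilde u\|_\infty
\end{equation}
is finite. In all estimates $\theta$ may be replaced by an upper bound. For $e=(e_1,e_2)\in X$ let
\[
\sI e=(e_1^\perp,-e_2^\perp),\qquad \sJ e=(e_2,-e_1),\qquad \sS_ae=ae+\sI e+\sJ e,\qquad \Delta(e)=\cF(\tz+e)-\cF(\tz).
\]
The next lemma replaces the inf-sup and sup-sup conditions of the linear theory. It makes no assumption on $\tz+e$.

\begin{lemma}\label{l:key}
For all $e\in X$ and $a>0$ we have $\en{\sS_ae}^2\le(a^2+2)\en e^2$ and
\begin{align}
\langle\Delta(e),\sS_ae\rangle&\ge\|e\|_t^2+\|e\|_0^2+\Big(a-\frac\delta a\Big)\|e\|_c^2-2\theta\|e_1\|_c\big(\|e_1\|_c+(a+1)\|e_2\|_c\big),\label{infsup}\\
\|\Delta(e)\|_*&\le(1+2\delta+2\theta)\en e.\label{supsup}
\end{align}
\end{lemma}
\begin{proof}
For each of the three products, $\sI$ and $\sJ$ are skew-symmetric and nonexpansive, and $(\sI e,\sJ e)=(e_1^\perp,e_2)+(e_2^\perp,e_1)=0$. So $e$, $\sI e$ and $\sJ e$ are mutually orthogonal, which proves the first claim.

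Let $(B,P)=\curl\tz$ and $(b,b_2)=\curl e$. Then
\begin{align*}
\HH(B+b)-\HH(B)&=\int_0^1\HH'(B+sb)\,ds\;b,\\
\HH'(B+b)(P+b_2)-\HH'(B)P&=\HH'(B+b)b_2+\big(\HH'(B+b)-\HH'(B)\big)P .
\end{align*}
By \eqref{H1} and \eqref{H2}, there are a symmetric $6\times6$ matrix field $G$ with spectrum in $[0,2\delta]$ and a vector field $r$ with $|r|\le2\theta|b|$ such that, for all $v\in X$,
\[
\langle\Delta(e),v\rangle=(\sI e,v)_t+(\sJ e,v)_0+(e,v)_c+(\nu G\curl e,\curl v)+(\nu r,\curl v_2).
\]
This implies \eqref{supsup}. For $v=\sS_ae$, the first three terms add up to $\|e\|_t^2+\|e\|_0^2+a\|e\|_c^2$. With $w=\sI e+\sJ e$, completing the square gives
\[
G\curl e\cdot(a\curl e+\curl w)\ge-\frac1{4a}G\curl w\cdot\curl w\ge-\frac\delta{2a}|\curl w|^2 .
\]
Since $\|w\|_c^2\le2\|e\|_c^2$, the fourth term is at least $-(\delta/a)\|e\|_c^2$. In the last term $v_2=ae_2-e_2^\perp-e_1$, and the Cauchy--Schwarz inequality completes the proof of \eqref{infsup}.
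\end{proof}

\section{A posteriori error estimates for the optimal control problem}\label{s:global}

For fluxes $\tau,\rho\in W$ we introduce the nonlinear versions of the residuals of \cite{W},
\begin{align*}
\cR_1&=\sigma\partial_t\zeta-\curl\rho+\eta-y_d,&\cR_2&=\tau-\HH(\curl\eta),\\
\cR_3&=\sigma\partial_t\eta+\curl\tau+\alpha^{-1}\zeta,&\cR_4&=\rho-\HH'(\curl\eta)\curl\zeta .
\end{align*}
The majorant and, for $0\ne v\in X$, the minorant are
\begin{align*}
\cM^\oplus(\tau,\rho)&=\Big(\|\cR_3\|_-^2+\|\nu^{-1/2}\cR_2\|^2+\alpha^{-1}\|\cR_1\|_-^2+\alpha^{-1}\|\nu^{-1/2}\cR_4\|^2\Big)^{1/2},\\
\cM^\ominus(v)&=\langle\cF(\tz),v\rangle/\en v .
\end{align*}
Lemma \ref{l:dual}, applied to \eqref{F} with $\chi=(\tau,\gamma\rho)$, gives
\begin{equation}\label{nogap}
\sup_v\cM^\ominus(v)=\|\cF(\tz)\|_*=\inf_{\tau,\rho}\cM^\oplus(\tau,\rho).
\end{equation}
These quantities contain only known functions, and so does $\theta$. For instance, if $\zeta$ is a multiharmonic lowest order N\'ed\'elec function, then on each element $|\curl\zeta|$ is bounded by the finite sum of constants $\sum_k|\curl\hat\zeta_k|$.

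\begin{theorem}\label{t:global}
Assume \eqref{H1}--\eqref{H2}, let $\eta,\zeta\in V$ satisfy $\theta<1$, and put
\[
a=\frac{1+\sqrt\delta+3\theta}{1-\theta}.
\]
Then every solution $z\in X$ of the optimality system, in particular the one belonging to any global minimizer, satisfies
\begin{equation}\label{main}
\frac{\cM^\ominus(v)}{1+2\delta+2\theta}\ \le\ \en{z-\tz}\ \le\ \sqrt{a^2+2}\;\cM^\oplus(\tau,\rho)
\end{equation}
for all $\tau,\rho\in W$ and $0\neq v\in X$. Moreover, $\inf_{\tau,\rho}\cM^\oplus\le(1+2\delta+2\theta)\en{z-\tz}$. This inequality and the lower bound in \eqref{main} hold for every finite $\theta$.
\end{theorem}
\begin{proof}
Let $e=z-\tz$, so that $\Delta(e)=-\cF(\tz)$. The assertions for finite $\theta$ follow from \eqref{supsup} and \eqref{nogap}. The term subtracted in \eqref{infsup} is at most $\theta(a+3)\|e\|_c^2$. Since $a\ge\sqrt\delta$,
\[
a-\frac\delta a-\theta(a+3)=1+\sqrt\delta-\frac\delta a\ge1 .
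\]
Hence $\en e^2\le-\langle\cF(\tz),\sS_ae\rangle\le\sqrt{a^2+2}\,\|\cF(\tz)\|_*\en e$, and \eqref{nogap} gives the upper bound.
\end{proof}

\begin{remark}
If an exact solution has $\theta<1$, then it is the only solution and is globally optimal. The condition does not confine the state to an almost linear part of the material law. Let $\HH$ be smooth, $L$ bounded and $\sigma$ constant. Take a smooth periodic field $y$ of any amplitude with compact support in $\Omega$. Define $u$ by \eqref{state}, put $p=-\alpha u$, and define $y_d$ by \eqref{adjoint}. This solution has $\theta=O(\sqrt\alpha)$ as $\alpha\to0$.
\end{remark}

Let $\|\cdot\|_{H^{\curl,1/2}}$ be the norm $\en\cdot$ with the weights $\nu,\sigma,\gamma$ replaced by $1$. This is the norm used in \cite{W}.

\begin{corollary}\label{c:lin}
Let $\HH(B)=\nu B$. Then $\cM^\ominus\le\en{z-\tz}\le\sqrt3\,\cM^\oplus$ for all approximations. If also $\partial_t\eta,\partial_t\zeta\in L^2(Q)^3$, then, with $\hat\alpha=\max\{\alpha,\alpha^{-1}\}$ and $c_0=\min\{\alpha^{-1/2},\underline\nu,\underline\sigma\}$,
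\begin{equation}\label{lin}
\|(y-\eta,p-\zeta)\|_{H^{\curl,1/2}}\le\frac{\sqrt{3\hat\alpha}}{c_0}\Big(\sum_{i=1}^4\|\cR_i\|^2\Big)^{1/2}.
\end{equation}
\end{corollary}
\begin{proof}
Here $\delta=\theta=0$ and $a=1$. For \eqref{lin}, use
\[
\en{z-\tz}^2\ge c_0\min\{1,\alpha^{-1}\}\|(y-\eta,p-\zeta)\|_{H^{\curl,1/2}}^2,\qquad (\cM^\oplus)^2\le\frac{\max\{1,\alpha^{-1}\}}{c_0}\sum_i\|\cR_i\|^2 .\qedhere
\]
\end{proof}

Theorem 2 of \cite{W} is \eqref{lin} with $1+2\hat\alpha$ in place of $3$. The constant in \eqref{lin} is thus strictly smaller for every $\alpha\ne1$, and it grows like $\alpha^{-1/2}$ instead of $\alpha^{-1}$ as $\alpha\to0$. We return to nonlinear laws and show that the condition on $\theta$ cannot be relaxed.

\begin{proposition}\label{p:sharp}
Let $\Omega=(0,\pi)^3$, $\sigma=\nu=1$, $\alpha=1/4$ and $\delta=1/12$. For every $\theta_0\ge1$ there are an isotropic, $x$-dependent law satisfying \eqref{H1}--\eqref{H2} and a smooth divergence-free $y_d$ with the following properties.
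\begin{enumerate}
\item[(a)] If $\theta_0>1$, some $\tz$ has $\theta<\theta_0$ and $\cM^\oplus=0$ for suitable fluxes, although $(\eta,\tilde u)$ is not even a local minimizer.
\item[(b)] If $\theta_0=1$, there are a solution $z$, a number $c>0$, and approximations and fluxes with $\theta\uparrow1$ and $\en{z-\tz}>c(1-\theta)^{-1}\cM^\oplus$.
\end{enumerate}
\end{proposition}
\begin{proof}
Define $h$ on $[0,\infty)$ by $h(0)=0$ and $h'(s)=1+\min\{2\delta,\ell(1-s)_+\}$. Since $h(1)\in[1,7/6]$ depends continuously on $\ell$, we can choose $\ell>1$ with $\ell h(1)=2\theta_0$. Let $\HH_0(B)=h(|B|)B/|B|$. With $s=|B|$, the eigenvalues of $\HH_0'(B)$ are $h'(s)$ and $h(s)/s$, and they lie in $[1,1+2\delta]$. For a unit vector $b$ and $r=b\cdot B/s$ we have, away from the kinks of $h'$,
\[
b\cdot\HH_0''(B)[b,b]=h''(s)r^3+3\big(h(s)/s\big)'\,r(1-r^2).
\]
The derivative $(h/s)'=(h'-h/s)/s$ vanishes for $s\le1/2$ and has modulus at most $4\delta\le\ell/3$ elsewhere. So the displayed expression has modulus at most $\ell$. A symmetric trilinear form on a Euclidean space attains its norm on the diagonal. Hence $\HH_0'$ is $\ell$-Lipschitz.

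The field $\phi=(0,0,\sin x_1\sin x_2)$ lies in $H_0(\curl,\Omega)$, satisfies $\curl\curl\phi=2\phi$, and has $w=|\curl\phi|>0$ almost everywhere. The law $\HH(x,B)=w(x)\HH_0(B/w(x))$ satisfies \eqref{H1}--\eqref{H2} with $L=\ell/w$. Put
\[
y_d=s_d\phi,\qquad z_s=(s\phi,-h(s)\phi),\qquad j(s)=\tfrac12(s-s_d)^2+\tfrac12h(s)^2 .
\]
As $\gamma=2$, the pair $(s\phi,2h(s)\phi)$ is admissible with cost $j(s)\|\phi\|^2$, and $\cF(z_s)=(0,-2j'(s)\phi)$. For $\tz=z_s$ and $(\tau,\gamma\rho)=A(\curl z_s)$ we get
\[
\theta=\tfrac12\ell h(s),\qquad \cM^\oplus=\sqrt2\,|j'(s)|\,\|\phi\| .
\]
Just below $s=1$, the function $j''=1+(h')^2-\ell h$ is a polynomial, with the value $2-2\theta_0$ at $s=1$.

For (a), choose $s<1$ in this range with $j''(s)<0$, and then $s_d$ with $j'(s)=0$. For (b), choose $s_d$ with $j'(1)=0$, so that $z=z_1$ is a solution. As $s\uparrow1$ we have $j'(s)=O((1-s)^2)$, whereas $\en{z-z_s}\ge(1-s)\en\phi$ and $1-\theta\ge\ell(1-s)/2$.
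\end{proof}

For strongly saturating materials, $\delta$ and $L$ are large. Both can be avoided if only the state and control of a global optimum are of interest. Let $(B,P)=\curl\tz$, and let $\vartheta\ge0$ be such that
\begin{equation}\label{vartheta}
\big|P\cdot\big(\HH(B+b)-\HH(B)-\HH'(B)b\big)\big|\le\vartheta\,\big(\HH(B+b)-\HH(B)\big)\cdot b
\end{equation}
for all $b\in\mathbb R^3$, almost everywhere in $Q$. By Taylor's formula, $\vartheta=\theta$ is always possible. If $\HH$ is $C^2$ and satisfies the condition $|\HH''[b,b]|\le\kappa\,b\cdot\HH'b$, known from \cite{Bach}, then $\vartheta=\kappa\|P\|_\infty$ is possible as well. We write $\cM_0$ for the majorant $\cM^\oplus$ with $\|\cdot\|_-^2$ replaced by $\gamma^{-1}\|\cdot\|^2$.

\begin{theorem}\label{t:cost}
Assume \eqref{H1}. Let $\eta,\zeta\in V$ have time derivatives in $L^2(Q)^3$ and satisfy \eqref{vartheta} with $\vartheta<1$. Then, for every global minimizer $(y,u)$ and all $\tau,\rho\in W$,
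\[
\Big(\|y-\eta\|_c^2+\alpha^{-1/2}\|y-\eta\|^2+\alpha^{1/2}\|u-\tilde u\|^2\Big)^{1/2}\le\frac{7}{1-\vartheta}\,\cM_0 .
\]
\end{theorem}
\begin{proof}
Write $\cF_i=\cF_i(\tz)$, so that $\cF_1=\cA(\eta)-\tilde u$ and $\langle\cF_2,v\rangle=\langle\cA'(\eta)v,\xi\rangle-\gamma(\eta-y_d,v)$. For any admissible pair $(y,u)$ put $e=y-\eta$ and
\[
D^2=\gamma\|e\|^2+\gamma^{-1}\|u-\tilde u\|^2,\qquad E=\langle\cA(y)-\cA(\eta),e\rangle\ge\|e\|_c^2,\qquad S^2=D^2+E .
\]
Integration by parts, as in Lemma \ref{l:dual}, and the state equation give
\begin{equation}\label{energy}
|\langle\cF_i,e\rangle|\le\cM_0(\gamma\|e\|^2+E)^{1/2},\qquad E=(u-\tilde u,e)-\langle\cF_1,e\rangle .
\end{equation}
Thus $E\le\frac12D^2+\cM_0S$ and $D^2\ge\frac23(S^2-\cM_0S)$. Expanding the cost, we find
\begin{align*}
\Phi(y,u)&:=\gamma\big(\cJ(y,u)-\cJ(\eta,\tilde u)\big)+\langle\cF_1,\xi\rangle\\
&=\tfrac12D^2+\gamma(\eta-y_d,e)-(u-\tilde u,\xi)+\langle\cF_1,\xi\rangle\\
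&=\tfrac12D^2-\langle\cF_2,e\rangle-\langle\cA(y)-\cA(\eta)-\cA'(\eta)e,\xi\rangle .
\end{align*}
By \eqref{vartheta}, the last term has modulus at most $\vartheta E$. Therefore
\[
\Phi(y,u)\ge\frac{1-\vartheta}2D^2-(1+\vartheta)\cM_0S\ge\frac{1-\vartheta}3S^2-2\cM_0S .
\]
Now consider the admissible pair $y_*=(\cA+\gamma)^{-1}(\tilde u+\gamma\eta)$, $u_*=\tilde u-\gamma(y_*-\eta)$. It has $\frac12D^2=\gamma\|e\|^2$, and \eqref{energy} gives $\gamma\|e\|^2+E\le\cM_0^2$. Hence $\Phi(y_*,u_*)\le2\cM_0^2$. A global minimizer has $\Phi(y,u)\le\Phi(y_*,u_*)$, and so $(1-\vartheta)S^2\le6\cM_0S+6\cM_0^2$. This implies $(1-\vartheta)S\le(3+\sqrt{15})\cM_0\le7\cM_0$.
\end{proof}

\section{A posteriori error estimates beyond the threshold}\label{s:local}

By Proposition \ref{p:sharp}, an estimate for $\theta\ge1$ needs more information. We obtain it from approximate solutions of finitely many linear problems. In this section $L$ is bounded, $\HH$ is twice differentiable in $B$, and
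\begin{equation}\label{H3}
|\HH''(B+b)-\HH''(B)|\le\nu L_2|b|
\end{equation}
with a constant $L_2$. Let $\curl\xi\in L^\infty(Q)^3$. Define the bounded linear operator $\cF'(\tz):X\to X^*$ by
\[
\langle\cF'(\tz)e,v\rangle=(\mathsf De,v)+(A'(\curl\tz)\curl e,\curl v),
\]
where $A'(B,P)(b,b_2)=(\HH'(B)b,\ \HH'(B)b_2+\HH''(B)[b,P])$. The two components of the Taylor remainder of $A$ are bounded by $\frac12\nu L|b|^2$ and $\nu L|b||b_2|+\frac12\nu L_2|P||b|^2$. Consequently,
\begin{equation}\label{taylor}
|\langle\Delta(e)-\cF'(\tz)e,v\rangle|\le\int_Q\nu\Big(L+\frac{L_2}2|\curl\xi|\Big)|\curl e|^2\,|\curl v|\,dx\,dt .
\end{equation}

Let $\theta>0$ be any upper bound for \eqref{theta}, and set
\begin{gather*}
a=2+\sqrt\delta,\qquad \lambda=2\theta+\theta^2(a+1)^2,\qquad N=\Big\lfloor\frac{16\lambda^2\gamma}{\omega\underline\sigma}\Big\rfloor,\\
\overline m=\gamma+N\omega\overline\sigma,\qquad \Lambda=16\lambda^2\overline m/\underline\nu,\qquad \beta=\lambda\sqrt{\overline m/\gamma}.
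\end{gather*}
Let $\varphi_1,\dots,\varphi_n$ be an $L^2(Q)$-orthonormal basis of the range of $\Pi$, multiplied by $\lambda\sqrt{\overline m}$. If $\Omega$ is a box, these are explicit trigonometric functions, however the materials are arranged in it. On other domains the eigenpairs with $\mu_i\le\Lambda$ are an input of the estimate.

Choose finite Fourier sums $\psi_j\in X$ with bounded curl, and fluxes $\chi_j\in W^2$. The field $\psi_j$ is meant to make the functional
\[
r_j(e)=(\varphi_j,e_1)-\langle\cF'(\tz)e,\psi_j\rangle
\]
small. Since $\mathsf D$ is skew-symmetric, Lemma \ref{l:dual} gives
\[
\|r_j\|_*\le\cM_j:=\cM\big((\varphi_j,0)+\mathsf D\psi_j,\ -A'(\curl\tz)^\top\curl\psi_j;\ \chi_j\big).
\]
The test uses the three numbers
\begin{gather*}
\varepsilon=\beta\Big(\sum_j\cM_j^2\Big)^{1/2},\qquad
K=\beta\,\Big\|\Big(L+\frac{L_2}2|\curl\xi|\Big)\Big(\sum_j|\curl\psi_j|^2\Big)^{1/2}\Big\|_\infty,\\
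C=\sqrt{a^2+2}+\lambda\sqrt{\overline\sigma/\underline\sigma}+\beta\Big(\sum_j\en{\psi_j}^2\Big)^{1/2}.
\end{gather*}

\begin{theorem}\label{t:local}
Assume \eqref{H1}, \eqref{H2} with bounded $L$, and \eqref{H3}. Let $\eta,\zeta\in V$ with $\curl\zeta\in L^\infty(Q)^3$, let $\tau,\rho\in W$, and suppose that $\varepsilon\le1/4$. Then every solution $z$ of the optimality system with $8K\en{z-\tz}\le1$ satisfies
\[
\en{z-\tz}\le8C\,\cM^\oplus(\tau,\rho).
\]
If $64KC\,\cM^\oplus(\tau,\rho)\le1$, then such a solution exists.
\end{theorem}
\begin{proof}
\emph{Step 1: coercivity up to finitely many modes.} For $e\in X$ let $c_j=(\varphi_j,e_1)$. The vector $c\in\mathbb R^n$ satisfies $|c|=\lambda\sqrt{\overline m}\,\|\Pi e_1\|\le\beta\en e$. By \eqref{H1} and \eqref{P1},
\begin{align*}
\langle\Delta(e),(\sP_Ne_1,0)\rangle&\ge\|e_1\|_c^2-\|e_1\|_t\|e_1''+\Pi e_1\|_t-\|e_2\|_0\|\sP_Ne_1\|_0\\
&\ge\|e_1\|_c^2-\en e\big(\gamma\|e_1'\|^2+\overline m\|e_1''\|^2+\overline m\|\Pi e_1\|^2\big)^{1/2}.
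\end{align*}
By \eqref{P2} and the choice of $N$ and $\Lambda$, we have $\lambda^2(\gamma\|e_1'\|^2+\overline m\|e_1''\|^2)\le\en e^2/16$. Thus
\[
\lambda\langle\Delta(e),(\sP_Ne_1,0)\rangle\ge\lambda\|e_1\|_c^2-\tfrac14\en e^2-|c|\,\en e\ge\lambda\|e_1\|_c^2-\tfrac12\en e^2-|c|^2 .
\]
In \eqref{infsup} we have $a-\delta/a\ge2$, and the subtracted term is at most $\lambda\|e_1\|_c^2+\|e_2\|_c^2$. Adding the two estimates gives
\begin{equation}\label{garding}
\langle\Delta(e),\sS_ae+\lambda(\sP_Ne_1,0)\rangle\ge\tfrac12\en e^2-|c|^2 .
\end{equation}

\emph{Step 2: the error bound.} The linear operator
\[
\mathsf Te=\sS_ae+\lambda(\sP_Ne_1,0)+\sum_j(\varphi_j,e_1)\psi_j
\]
has norm at most $C$ on $X$. We use \eqref{taylor} only for the test function $\sum_jc_j\psi_j$, whose curl is bounded. This yields
\[
\Big\langle\Delta(e),\sum_jc_j\psi_j\Big\rangle\ge\sum_jc_j\big(c_j-r_j(e)\big)-K\en e^3\ge|c|^2-\varepsilon\en e^2-K\en e^3 .
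\]
Together with \eqref{garding} and $\varepsilon\le1/4$, we obtain for $8K\en e\le1$
\begin{equation}\label{angle}
\langle\Delta(e),\mathsf Te\rangle\ge\tfrac18\en e^2,\qquad
\langle\cF(\tz+e),\mathsf Te\rangle\ge\en e\big(\tfrac18\en e-C\cM^\oplus\big).
\end{equation}
The second inequality proves the error bound. The first shows that $\mathsf T$ is injective.

\emph{Step 3: existence.} If $\cM^\oplus=0$, then $\tz$ is a solution. Otherwise let $R=8C\cM^\oplus>0$, so that $8KR\le1$. Choose increasing finite-dimensional spaces $Z_m\subset H_0(\curl,\Omega)$ with dense union. We may assume that they contain the real and imaginary parts of all Fourier coefficients of both components of every $\psi_j$, and that they are invariant under the projection onto $\mathcal K$. Let $V_m$ consist of the trigonometric polynomials of degree at most $m$ with coefficients in $Z_m$, and let $X_m=V_m^2$.

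The space $V_m$ is invariant under $\perp$ and under $\sP_0,\sP_1,\dots$. For large $m$, the injective map $\mathsf T$ therefore maps $X_m$ onto itself. By \eqref{angle}, $\langle\cF(\tz+e),\mathsf Te\rangle\ge0$ on the sphere $\en e=R$. Brouwer's fixed point theorem gives $e^m\in X_m$ with $\en{e^m}\le R$ such that $\cF(\tz+e^m)$ vanishes on $\mathsf TX_m=X_m$.

A subsequence of $(y^m,q^m)=\tz+e^m$ converges weakly to some $z=(y,q)$ with $\en{z-\tz}\le R$. Lemma \ref{l:comp} with $u^m=-\gamma q^m$ shows that $\curl y^m\to\curl y$ strongly. Hence $\HH(\curl y^m)$ and, for fixed $v\in V$, also $\HH'(\curl y^m)\curl v$ converge strongly in $L^2(Q)$. We can thus pass to the limit in both equations and obtain $\cF(z)=0$.
\end{proof}

The lower bounds of Theorem \ref{t:global} apply to this solution as well. The last result shows that the test is no more restrictive than necessary.

\begin{theorem}\label{t:complete}
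Let the material law be as in Theorem \ref{t:local}, and let $z=(y,q)$ solve the optimality system with $\|\curl q\|_\infty<\varrho<\infty$. Fix $\theta>0$ with $\theta\ge\frac12\varrho\|L\|_\infty$, and put
\[
U_r=\{\tz=(\eta,\xi)\in X:\ \en{z-\tz}\le r,\ \|\curl\xi\|_\infty\le\varrho\}.
\]
The following statements are equivalent.
\begin{enumerate}
\item[(i)] The solution is nondegenerate, that is, $\cF'(z)$ is injective.
\item[(ii)] There are $r>0$ and one choice of the $\psi_j,\chi_j$ such that every $\tz\in U_r$ satisfies $\varepsilon\le1/4$ and $8K\en{z-\tz}\le1$, and $64KC\cM^\oplus\le1$ for suitable $\tau,\rho$.
\item[(iii)] There are $r,c>0$ with $\en{z-\tz}\le c\|\cF(\tz)\|_*$ for all $\tz\in U_r$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (i). Then the transpose of $\cF'(z)$ has dense range in $X^*$. So there are smooth finite Fourier sums $\psi_j$ with compact support in $\Omega$ for which the norms $\|r_j\|_*$, formed at $\tz=z$, are as small as we please. By Lemma \ref{l:dual}, we can choose the $\chi_j$ so that $\varepsilon\le1/8$ at $\tz=z$. Keep these fields fixed, which also fixes $C$. On $U_r$,
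\[
|A'(\curl\tz)-A'(\curl z)|\le\nu(2L+L_2\varrho)|\curl(\tz-z)| .
\]
Since $\curl\psi_j$ is bounded, $\cM_j$ changes by $O(r)$. Further, $K$ is bounded on $U_r$ independently of $r$, and $\inf\cM^\oplus\le(1+2\delta+2\theta)r$ by Theorem \ref{t:global}. Hence (ii) holds for small $r$.

Statement (ii) implies (iii) by Theorem \ref{t:local} and \eqref{nogap}.

Assume (iii), and let $e\in X$ have bounded curl. For small $s>0$ we have $z+se\in U_r$, and \eqref{taylor} at $z$ gives $\|\cF(z+se)-s\cF'(z)e\|_*=O(s^2)$. Therefore $\en e\le c\|\cF'(z)e\|_*$. By density this holds for all $e\in X$, which proves (i).
\end{proof}

\section{Conclusions and outlook}\label{s:concl}

The majorant of \cite{W} extends, with suitable weights and a matching minorant, to nonlinear laws satisfying \eqref{H1}--\eqref{H2}. Below the sharp threshold $\theta=1$ it controls the distance to all global optima. For larger finite $\theta$ and laws satisfying \eqref{H3}, a finite test certifies a nearby solution of the optimality system. That solution need not be a global optimum.

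The number $n$ of auxiliary problems in the test depends on the approximation only through $\theta$. It grows quickly with $\theta$, $\delta$ and $\alpha^{-1}$, and we have not optimized it. No computations are reported here, and an implementation will need quadrature with error control for the nonlinear residuals. Exact adjoint states with unbounded curl in the nonlinear material, non-conducting regions and control constraints remain to be studied.

\end{document}
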